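# Minimax estimation of sparse transition matrices in persistent, high-dimensional time-varying vector autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a sparse, smoothly varying transition matrix can be estimated from one trajectory of a vector autoregression. For contractive processes, Ding, Qiu and Chen obtained entrywise, spectral and Frobenius error bounds that grow with the matrix $\ell^1$ norms of the transition matrix and of the inverse covariance. We remove both factors, and we replace contractivity by a bound $V$ on the local mean square of the process, which allows unit roots. For twice differentiable matrices with $s$ nonzero entries per row and column, and $d\ge n^5$, the minimax entrywise rate is $(\log d/n)^{2/5}+sV^{1/5}(\log d/n)^{4/5}$, as long as this is below one. We give the corresponding rates for every Hölder smoothness and for weak sparsity, together with optimal Frobenius rates and, in a specified range, optimal spectral rates. For a fixed contraction constant, a polynomial-time estimator attains all three optimal rates whenever consistency in the spectral norm is possible.

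## 1. Introduction

Large panels of economic and financial series are often described by a vector autoregression (VAR). Over a long horizon the coefficients drift, and many of the series are highly persistent. The first feature is captured by the time-varying model
$$x_i=A_ix_{i-1}+e_i,\qquad A_i=A(i/n),\quad i=1,\dots,n,\tag{1.1}$$
where $x_i\in\mathbb R^d$. To permit $d\gg n$, one takes $A(\cdot)$ to be smooth and each $A(t)$ to lie in
$$\mathcal G_\alpha(s)=\Big\{\Theta:\ \max_j\sum_l|\Theta_{jl}|^\alpha\le s,\ \ \max_l\sum_j|\Theta_{jl}|^\alpha\le s\Big\},\qquad 0^0=0.$$
The support may change with $t$.

Ding, Qiu and Chen [8, Theorem 3.2] analysed a kernel version of the estimator of [9]. Assuming that the spectral norms of the $A_i$ are at most a constant $\bar\rho<1$, they showed that, at a fixed interior time,
$$|\hat A_i-A_i|_\infty\lesssim\omega_0,\qquad \rho(\hat A_i-A_i)\lesssim s\omega_0^{1-\alpha},\qquad d^{-1}|\hat A_i-A_i|_F^2\lesssim s\omega_0^{2-\alpha}.\tag{1.2}$$
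With the best bandwidth, $\omega_0=(1+M_d)|\Sigma^{-1}|_{\ell^1}(\log d/n)^{2/5}$. Here $M_d$ bounds the absolute row and column sums of $A_i$, and $\Sigma=\mathrm{Cov}(x_{i-1})$. Both factors may diverge with $d$, and the dependence on $\bar\rho$ is left in the constants.

Later work on this model includes local linear Lasso estimators with uniform rates [6], and a desparsified local Lasso for Lipschitz coefficients [2]. Both assume exact sparsity and rely on stable stationary approximations. For constant coefficients, the stable sparse case is treated in [1], and least squares in low dimension remains nearly optimal at unit roots [14]. These results do not determine the minimax rates for (1.1), or the cost of persistence when the coefficients move.

We show that the two factors in $\omega_0$ are unnecessary, but that persistence has an unavoidable second-order cost. Its source is confounding: tiny, short-lived coefficients on variables of large variance can imitate a lasting link between two other variables. Section 2 defines the estimators, Section 3 states the upper and lower bounds, and Section 4 contains the proofs.

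Several ideas come from earlier work. Accepting a fit when its residuals pass a family of tests is the principle of [5, 7]. Our polynomial-time estimator is a one-step bias correction in the sense of [15], and estimated innovations serve as instruments in [12]. The lower bounds use mixtures over sparse supports as in [3, 4, 13].

We write $|v|$ for the Euclidean norm, and $|v|_{(k)}$ for the supremum of $u^\top v$ over unit vectors $u$ with at most $k$ nonzero entries. For a matrix, $|\cdot|_\infty$, $|\cdot|_F$, $|\cdot|_{\ell^1}$ and $\rho(\cdot)$ are the maximum entry, Frobenius, maximum row sum and spectral norms. Constants $c,C,\dots$ depend only on the parameters $\alpha,\beta,L,R,\sigma,\bar\kappa$ introduced below.

## 2. Method and algorithm

Fix $\alpha\in[0,1]$, $\beta,L>0$, $R\ge2$ and $s\ge1$, and put $\nu=\lceil\beta\rceil-1$. Let $\mathcal A$ be the class of functions $B:[0,1]\to\mathcal G_\alpha(s)$ whose rows have Euclidean norm at most $R$ and which satisfy
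$$|B^{(\nu)}(t)-B^{(\nu)}(t')|_\infty\le L|t-t'|^{\beta-\nu}.$$
Given a persistence level $V\ge1$, define
$$\lambda=\log(nd),\quad \varepsilon=\Big(\frac\lambda n\Big)^{\frac{\beta}{2\beta+1}},\quad N=\lceil\lambda\varepsilon^{-2}\rceil,\quad \kappa=\frac{1+\alpha\beta}{2\beta+1},\quad \delta=s\varepsilon^{2-\alpha}V^\kappa .\tag{2.1}$$
Throughout, $\varepsilon$ is below a small constant and $\delta\le1$. In particular $n$ and $N=\lceil n\varepsilon^{1/\beta}\rceil$ are large, and $N<n$.

To estimate $A_i$, choose a set $I\subset\{2,\dots,n\}$ of $N$ consecutive integers with $i/n\in\mathcal T=[(\min I-1)/n,\max I/n]$. Sums over $m$ run over $I$ unless stated otherwise. Fitting a polynomial of degree $\nu$ by least squares to the last $N-1$ points gives weights with
$$w_{\min I}=0,\qquad |w_m|\le C/N,\qquad \sum_m w_mp(m/n)=p(i/n)\quad(\deg p\le\nu).$$
A *path* is a function $f:\mathcal T\to\mathbb R^d$, for example a row of some $B\in\mathcal A$. We write $f_m=f(m/n)$ and
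$$\langle f,g\rangle_N=N^{-1}\sum_m(f_m^\top x_{m-1})(g_m^\top x_{m-1}),\qquad \|f\|_N^2=\langle f,f\rangle_N.$$

For $0<\eta\le\varepsilon$, we discretize a path $b$ as follows. Cut $\mathcal T$ into $\lceil(\varepsilon/\eta)^{1/\beta}\rceil$ equal pieces, and place $\nu+1$ equally spaced interior nodes in each. Round the coordinates of $b$ at the nodes towards zero to multiples of $\eta$, and interpolate on each piece by a polynomial of degree $\nu$. Call the result $P^\eta b$.

Let $K=2^{\bar q}$ be the largest power of two with $K\le s\varepsilon^{-\alpha}$ and $K^\kappa\delta\le1$. For $0\le q\le\bar q$ put $\eta_q=\varepsilon(2^qV)^{-\beta/(2\beta+1)}$ and $P_q=P^{\eta_q}$. Define the finite sets
$$\mathcal D_0=\{P_0b-P_0b'\},\qquad \mathcal D_q=\{P_qb-P_{q-1}b\}\quad(q\ge1),$$
where $b,b'$ range over rows of members of $\mathcal A$.

A candidate $B\in\mathcal A$ has residuals $r^B_m=x_m-B_mx_{m-1}$. For a path $f$, with $y_m=f_m^\top x_{m-1}$, define three vectors that are linear in $f$:
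$$\Lambda^0_B(f)=\frac1N\sum_m y_mr^B_m,\quad \Lambda^+_B(f)=\sum_m w_my_{m-1}r^B_m,\quad \Lambda^-_B(f)=\sum_m w_m(y_mr^B_{m-1}-f_m).$$
A statement about $\Lambda_B$ refers to all three. For a large constant $C_1$, we *accept* $B$ if, for every row $b$ of $B$ and every $q\le\bar q$,
$$\Big|\sum_m w_mr^B_m(r^B_{m-1})^\top\Big|_\infty\le C_1\varepsilon,\tag{2.2}$$
$$\|b-P_qb\|_N^2\le C_12^{q(\kappa-1)}\delta,\tag{2.3}$$
$$|\Lambda_B(f)|_{(K)}\le\tfrac14 2^{q/2}\|f\|_N^2+C_12^{q(\kappa-1/2)}\delta\qquad\text{for all } f\in\mathcal D_q\cup\{b-P_qb\}.\tag{2.4}$$
Our first estimator is $\hat A_i=B_i$ for any accepted $B$, and $\hat A_i=0$ if there is none. It uses the parameters of the class, and we do not claim that it can be computed efficiently.

The second estimator runs in polynomial time and does not use $s$ or $\alpha$. Let $p_0,\dots,p_\nu$ be polynomials of degree at most $\nu$ that are orthonormal for the uniform distribution on $I/n$. They are bounded by $C$ on $\mathcal T$. For a polynomial path $f=\sum_rp_r\theta_r$ with $\theta_r\in\mathbb R^d$, let $\|f\|_1$ and $\|f\|_2$ be the $\ell^1$ and $\ell^2$ norms of its coefficients. Let row $j$ of $\tilde A(\cdot)$ minimize
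$$N^{-1}\sum_m(x_{mj}-f_m^\top x_{m-1})^2+\tau\|f\|_1,\qquad \tau=C_1\sqrt V\varepsilon.\tag{2.5}$$
With $\tilde e_m=x_m-\tilde A_mx_{m-1}$, put
$$\check A_i=\sum_mw_m\big(\tilde A_m+\tilde e_m\tilde e_{m-1}^\top\big).$$
The estimator $\hat A^\circ_i$ is $\check A_i$, hard-thresholded at a sufficiently large constant multiple of $\varepsilon$.

## 3. Asymptotic properties

### 3.1 Persistent VAR processes

We assume that (1.1) is adapted to a filtration $(\mathcal F_m)$ and satisfies the following conditions.

1. $A(\cdot)\in\mathcal A$.
2. Given $\mathcal F_{m-1}$, the innovation $e_m$ has mean zero and covariance $I_d$, and $\mathbb E(e^{v^\top e_m}\mid\mathcal F_{m-1})\le e^{\sigma^2|v|^2/2}$ for all $v$.
3. For every window $I$ and all deterministic vectors with $|v_m|\le1$,
$$\mathbb P\Big(N^{-1}\sum_m(v_m^\top x_{m-1})^2>V\Big)\le(nd)^{-4}.$$

In [8], smoothness is stated for the autocovariances, and smoothness of $A(\cdot)$ together with further norm bounds is given as a sufficient condition. We impose smoothness on $A(\cdot)$ directly, without those bounds. Assumption 2 covers the innovations of [8] once they are scaled to unit variance. Assumption 3 replaces both contractivity and local stationarity.

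**Lemma 3.1.** *Suppose that $x_m=\sum_{r\ge0}\Phi_{m,r}e_{m-r}$ with deterministic $\Phi_{m,r}$, and that Assumption 2 holds at all times. Put $\bar v=\max_m\rho(\mathbb Ex_mx_m^\top)$ and $S=\sum_r\max_m\rho(\Phi_{m,r})$. Then Assumption 3 holds with*
$$V=C\big(\bar v+\min\{\varepsilon^2S^2,\lambda\bar v\}\big).$$

If $\rho(A_m)\le\bar\rho<1$, we may therefore take $V=C/(1-\bar\rho)$ when $1-\bar\rho\ge\varepsilon^2$, and $V=C\lambda/(1-\bar\rho)$ in all cases. If $\rho(A_m)\le1$ and $x_0=0$, we may take $V=Cn\lambda$.

### 3.2 Rate of convergence

Put $\bar\kappa=\max(\kappa,1/2)$ if $\kappa\ne1/2$. If $\kappa=1/2$, fix any $\bar\kappa\in(1/2,1)$. Define $\zeta>0$ and $\omega$ by
$$\zeta=(s\zeta^{-\alpha})^{\bar\kappa-1}\delta,\qquad \omega=\max(\varepsilon,\zeta).\tag{3.1}$$
Always $\zeta\le\delta$. The case $\kappa<1/2$ is equivalent to $\beta(1-\alpha)>1/2$, and then $s\zeta^{2-\alpha}=\delta^2$.

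**Theorem 3.2.** *Under Assumptions 1–3, with probability at least $1-(nd)^{-1}$, for all $i=1,\dots,n$,*
$$|\hat A_i-A_i|_\infty\le C(\varepsilon+\delta),\qquad d^{-1}|\hat A_i-A_i|_F^2\le C\delta.\tag{3.2}$$
*If $s\omega^{1-\alpha}\le1$, then on the same event*
$$\rho(\hat A_i-A_i)\le Cs\omega^{1-\alpha},\qquad d^{-1}|\hat A_i-A_i|_F^2\le Cs\omega^{2-\alpha}.\tag{3.3}$$

**Theorem 3.3.** *Under Assumptions 1–3, if $Vs\varepsilon^{1-\alpha}\le c$, then with probability at least $1-(nd)^{-1}$, for all $i$,*
$$|\hat A^\circ_i-A_i|_\infty\le C\varepsilon,\qquad \rho(\hat A^\circ_i-A_i)\le Cs\varepsilon^{1-\alpha},\qquad d^{-1}|\hat A^\circ_i-A_i|_F^2\le Cs\varepsilon^{2-\alpha}.$$

To compare with [8], let $\beta=2$, let $\bar\rho<1$ be fixed, and suppose $\log n\lesssim\log d$. Then $V$ is bounded, and Theorem 3.3 gives (1.2) with the whole factor $(1+M_d)|\Sigma^{-1}|_{\ell^1}$ removed, uniformly in time and up to the boundary. Outside the range $s\varepsilon^{1-\alpha}\le c$, the spectral bound in (1.2) does not tend to zero. There (3.2) still gives the Frobenius rate $s\varepsilon^{2-\alpha}$. Applied with $\alpha=1$ and $s=\max(M_d,1)$, it also gives the entrywise rate $(1+M_d)\varepsilon$.

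### 3.3 Optimality

**Theorem 3.4.** *Let $\alpha<1$, $s\ge3$ and $d\ge n^5$, and let $V$ exceed a large constant. Fix $i$ and any estimator $\bar A$. For each inequality below there is a process with independent $N(0,I_d)$ innovations, satisfying Assumptions 1–3, under which that inequality holds with probability at least $1/8$.*

*(a) $|\bar A-A_i|_\infty\ge c(\varepsilon+\delta)$.*

*(b) $d^{-1}|\bar A-A_i|_F^2\ge cs\varepsilon^{2-\alpha}$, and $\rho(\bar A-A_i)\ge c\min(1,s\varepsilon^{1-\alpha})$.*

*(c) If $s\omega^{1-\alpha}\le1$: $d^{-1}|\bar A-A_i|_F^2\ge cs\omega^{2-\alpha}$ when $\kappa\ne1/2$, and $\rho(\bar A-A_i)\ge cs\omega^{1-\alpha}$ when $\kappa>1/2$.*

*Parts (a) and (b) remain true if Assumption 3 is replaced by $\sup_t\rho(A(t))\le\bar\rho$, where $\bar\rho\in[3/4,1)$ and $V=1/(1-\bar\rho)$.*

Thus the entrywise rate is optimal for all $\alpha<1$ and $\beta>0$. Over contractive processes, its dependence on $\bar\rho$ is exact when $1-\bar\rho\ge\varepsilon^2$, and exact up to a factor $\lambda^\kappa$ otherwise. The Frobenius rate in (3.3) is optimal for $\kappa\neq1/2$, and its form changes at $\beta(1-\alpha)=1/2$. The spectral rate is optimal when $\zeta\lesssim\varepsilon$ or $\kappa>1/2$. We do not settle the spectral rate in the remaining case, or the minimax rates for small $d$.

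**Example 3.1.** Let $\beta=2$ and $\alpha=0$. Then $\varepsilon=(\lambda/n)^{2/5}$ and $\delta=sV^{1/5}\varepsilon^2$, and the entrywise, spectral and normalized squared Frobenius rates are
$$\varepsilon+\delta,\qquad s\varepsilon+\sqrt s\,\delta,\qquad s\varepsilon^2+\delta^2.$$
All three are optimal if $V\le n/\lambda$ and $s\varepsilon\le1$. With unit roots, $V\asymp n\lambda$. The entrywise rate then remains $\varepsilon$ for $s\lesssim n^{1/5}\lambda^{-3/5}$, and the other two remain $s\varepsilon$ and $s\varepsilon^2$ for $s\lesssim n^{2/5}\lambda^{-6/5}$.

## 4. Proofs

**Proof of Lemma 3.1.** Write $(v_m^\top x_{m-1})_{m\in I}=H\xi$, where $\xi$ stacks the innovations. Iterating Assumption 2 gives $\mathbb Ee^{a^\top\xi}\le e^{\sigma^2|a|^2/2}$ for all $a$. For such vectors, the inequality of [10] implies
$$\mathbb P\big(|H\xi|^2>\sigma^2\{2|H|_F^2+3z\rho(H)^2\}\big)\le e^{-z}.$$
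Infinite sums are covered by truncation. Here $\rho(H)^2\le|H|_F^2=\mathbb E|H\xi|^2\le N\bar v$. Splitting $H$ according to the lag $r$ also gives $\rho(H)\le S$. Take $z=4\lambda$ and use $\lambda/N\le\varepsilon^2$. ∎

**Lemma 4.1.** *Let $b$ be a row of a member of $\mathcal A$. At each node, $P^\eta b$ has at most $s\eta^{-\alpha}$ nonzero coordinates, and on $\mathcal T$,*
$$|b-P^\eta b|_\infty\le C\eta,\qquad |b-P^\eta b|^2\le Cs\eta^{2-\alpha}.\tag{4.1}$$
*Consequently,*
$$\Big|\sum_mw_mb_m-b_i\Big|_\infty\le C\varepsilon,\qquad \Big|\sum_mw_mb_m-b_i\Big|^2\le Cs\varepsilon^{2-\alpha},\tag{4.2}$$
$$V|b-P_qb|^2\le C2^{q(\kappa-1)}\delta,\qquad \log\#\mathcal D_q\le CN2^{q\kappa}\delta\qquad(q\le\bar q).\tag{4.3}$$

**Proof of Lemma 4.1.** Only coordinates of size at least $\eta$ survive rounding, which gives the count. The pieces have length at most $2\eta^{1/\beta}$, and the Lagrange basis polynomials are bounded on them. Taylor's theorem therefore gives the first bound in (4.1).

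The error in coordinate $l$ at time $t$ is also at most $C\max_{t'}|b_l(t')|$, where $t'$ runs over $t$ and the nodes of its piece. Its square is thus at most $C\eta^{2-\alpha}\sum_{t'}|b_l(t')|^\alpha$. Summing over $l$ proves (4.1). Since $P^\varepsilon b$ is a single polynomial, the weights reproduce it, and (4.2) follows.

Finally,
$$Vs\eta_q^{2-\alpha}=2^{q(\kappa-1)}\delta,\qquad \lambda(\varepsilon/\eta_q)^{1/\beta}s\eta_q^{-\alpha}\le N2^{q\kappa}\delta.$$
We have $(2^qV)^\kappa\le\varepsilon^{-2}\le n$, so $1/\eta_q\le n^C$. Each nonzero coordinate at a node therefore has at most $d(2R/\eta_q+1)\le e^{C\lambda}$ possible positions and values. This proves (4.3). ∎

We use two standard martingale bounds, each valid with probability at least $1-2e^{-z}$ for fixed $\gamma\in(0,1]$. If $g_m$ is predictable, then
$$\Big|\sum_mg_m^\top e_m\Big|\le\gamma\sum_m|g_m|^2+Cz/\gamma.\tag{4.4}$$
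If $a_m,b_m$ are deterministic with $|a_m||b_m|\le C$, then
$$\Big|\sum_m\{(a_m^\top e_m)(b_m^\top e_m)-a_m^\top b_m\}\Big|\le\gamma\sum_m|a_m|^2|b_m|^2+Cz/\gamma.\tag{4.5}$$
Both follow from Markov's inequality for the exponential supermartingale with parameter $\pm c\gamma$. For (4.5), note that the summands are conditionally centred and sub-exponential with norm at most $C|a_m||b_m|$.

Put $\mu_m=x_m-e_m$, which is $\mathcal F_{m-1}$-measurable, and note that $r^A_m=e_m$.

**Lemma 4.2.** *Let $f$ be a deterministic path with $\max_m|f_m|\le C$, and let $|u|=1$. With probability at least $1-Ce^{-z}$,*
$$N^{-1}\sum_m|f_m|^2\le2\|f\|_N^2+Cz/N,\qquad |u^\top\Lambda_A(f)|\le\tfrac18\|f\|_N^2+Cz/N.\tag{4.6}$$

**Proof of Lemma 4.2.** Let $\Pi=\sum_m\{(f_m^\top\mu_{m-1})^2+|f_m|^2\}$. Then
$$N\|f\|_N^2-\Pi=2\sum_m(f_m^\top\mu_{m-1})(f_m^\top e_{m-1})+\sum_m\{(f_m^\top e_{m-1})^2-|f_m|^2\}.$$
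By (4.4) and (4.5) with a small constant $\gamma$, this is at most $\Pi/2+Cz$ in absolute value. Hence $\Pi\le2N\|f\|_N^2+Cz$, which gives the first claim.

The claims for $\Lambda^0_A$ and $\Lambda_A^+$ follow directly from (4.4). Lastly,
$$u^\top\Lambda^-_A(f)=\sum_mw_m(f_m^\top\mu_{m-1})(u^\top e_{m-1})+\sum_mw_m\{(f_m^\top e_{m-1})(u^\top e_{m-1})-f_m^\top u\},$$
and (4.4) and (4.5) bound its absolute value by $(\Pi/16+Cz)/N$. ∎

**Proof of Theorem 3.2.**

*Step 1: the truth is accepted.* Take $z=C\lambda$. By (4.5), $\sum_me_{m-1,l}^2\le CN$ for all $l$, and then (4.4) with $\gamma=\varepsilon$ gives (2.2). Assumption 3 and (4.3) give (2.3).

Every $f$ in (2.4) is deterministic when $B=A$, and $2^{q/2}f$ is bounded, by (4.3) and $2^{q\kappa}\delta\le1$. Apply Lemma 4.2 to $2^{q/2}f$ with $z=CN2^{q\kappa}\delta$. Let $u$ range over $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $\min(K,d)$. These nets have at most $e^{CK\lambda}\le e^{CN\delta}$ points in total. A union bound using (4.3) gives (2.4).

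Since $N\delta\ge\lambda$ and $\bar q\le C\log n$, these events hold for all $i$ with probability at least $1-(nd)^{-1}$. We include in this event the first bound of (4.6) for all $f\in\mathcal D_0$. The rest of the proof is deterministic.

Let $B$ be accepted, and let $a^j$, $b^j$ and $D^j=a^j-b^j$ be the rows of $A$, $B$ and $D=A-B$. Put $D^u=\sum_ju_jD^j$. Since $r_m^B-r^A_m=D_mx_{m-1}$, every path $f$ satisfies
$$u^\top(\Lambda^0_B-\Lambda^0_A)(f)=\langle f,D^u\rangle_N,\qquad |u^\top(\Lambda_B-\Lambda_A)(f)|\le C\|f\|_N\|D^u\|_N.\tag{4.7}$$

*Step 2: the coarsest level.* Let $f=P_0a^j-P_0b^j\in\mathcal D_0$. By (4.7) and (2.4), $\langle f,D^j\rangle_N\le\frac12\|f\|_N^2+C\delta$. By (2.3), $\|f-D^j\|_N^2\le C\delta$. Together these give
$$\|P_0a^j-P_0b^j\|_N^2\le C\delta.\tag{4.8}$$
Now (4.6) and (4.3) yield $N^{-1}\sum_m|D^j_m|^2\le C\delta$, and (4.2) yields $|D^j_i|^2\le C\delta$. This proves the second bound in (3.2).

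*Step 3: sparse combinations of rows.* Let $k=2^p\le K$ and $\delta_k=k^{\bar\kappa-1/2}\delta$. Write
$$D^j=F^j+E_A^j-E_B^j,\qquad F^j=P_pa^j-P_pb^j,\quad E_A^j=a^j-P_pa^j,\quad E_B^j=b^j-P_pb^j.$$
The path $F^j$ telescopes into the path in (4.8) and, for each $1\le q\le p$, a difference of two members of $\mathcal D_q$. By (2.3), those members have squared seminorm at most $C2^{q(\kappa-1)}\delta$. Since both $A$ and $B$ satisfy (2.4),
$$|\Lambda_A(F^j)|_{(k)}+|\Lambda_B(F^j)|_{(k)}\le C\delta\sum_{q\le p}2^{q(\kappa-1/2)}\le C\delta_k.\tag{4.9}$$
Conditions (2.3) and (2.4) also give
$$\|E_A^j\|_N^2+\|E_B^j\|_N^2\le Ck^{-1/2}\delta_k,\qquad |\Lambda_A(E_A^j)|_{(k)}+|\Lambda_B(E_B^j)|_{(k)}\le C\delta_k.\tag{4.10}$$

Let $u$ be a $k$-sparse unit vector, so that $\sum_j|u_j|\le\sqrt k$. By (4.7), (4.9) and (4.10),
$$\|D^u\|_N^2=\sum_ju_j\langle F^j+E_A^j-E_B^j,D^u\rangle_N\le C\sqrt k\,\delta_k+C(\sqrt k\,\delta_k)^{1/2}\|D^u\|_N.$$
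Hence $\|D^u\|_N^2\le C\sqrt k\,\delta_k$. Inserting this in (4.7) gives $|(\Lambda_B-\Lambda_A)(E)|_{(k)}\le C\delta_k$ for $E=E_A^j$ and $E=E_B^j$. We conclude that
$$|\Lambda_A(D^j)|_{(k)}+|\Lambda_B(D^j)|_{(k)}\le C\delta_k.\tag{4.11}$$

*Step 4: the entries.* Put $U_{jl}=[\Lambda_B^-(D^j)]_l$ and $W_{jl}=[\Lambda_A^+(D^l)]_j$. Expanding the residuals gives the identity
$$\sum_mw_m\{r_m^B(r^B_{m-1})^\top-r^A_m(r^A_{m-1})^\top\}=\sum_mw_mD_m+U+W.$$
By (2.2) and (4.2),
$$|D_{i,jl}|\le C\varepsilon+|U_{jl}|+|W_{jl}|.\tag{4.12}$$
By (4.11), each row of $U$ and each column of $W$ has $|\cdot|_{(k)}$ norm at most $C\delta_k$. Taking $k=1$ completes (3.2).

*Step 5: the matrix norms.* Let $k$ be the largest power of two not exceeding $s\omega^{-\alpha}$. Since $\omega\ge\zeta$, (3.1) gives $(s\omega^{-\alpha})^{\bar\kappa-1}\delta\le\omega$. It follows that $k^\kappa\delta\le s\omega^{1-\alpha}\le1$, so $k\le K$. It also follows that
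$$\delta_k\le2\sqrt k\,\omega\le2(s\omega^{2-\alpha})^{1/2}.$$

Split $D_i=G+G'+G''$ with disjoint supports. The matrix $G$ holds the entries of size at most $C_2\omega$, for a large constant $C_2$. The matrix $G'$ holds the remaining entries with $|D_{i,jl}|\le3|U_{jl}|$. By (4.12), the entries of $G''$ satisfy $|D_{i,jl}|\le3|W_{jl}|$.

Because $D_i\in\mathcal G_\alpha(2s)$, the absolute row and column sums of $G$ are at most $Cs\omega^{1-\alpha}$, and $|G|_F^2\le Cds\omega^{2-\alpha}$.

If $C_2$ is large enough, a row of $U$ has fewer than $k$ entries exceeding $C_2\omega/3$ in size. So each row of $G'$ has norm at most $C\delta_k$. Each column of $G'$ has at most $2s\omega^{-\alpha}$ nonzero entries. The Cauchy–Schwarz inequality, applied in each row, gives
$$\rho(G')^2\le C\delta_k^2\,s\omega^{-\alpha}\le C(s\omega^{1-\alpha})^2,\qquad |G'|_F^2\le Cds\omega^{2-\alpha}.$$
The transposed argument applies to $G''$. This proves (3.3). ∎

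**Proof of Theorem 3.3.** Put $\delta'=Vs\varepsilon^{2-\alpha}\le c\varepsilon$. Assumption 3 and (4.5) bound $\sum_mx_{m-1,j}^2$ and $\sum_m\mu_{m-1,j}^2$ by $CNV$. Apply (4.4) with $\gamma=\varepsilon/\sqrt V$ and (4.5) with $\gamma=\varepsilon$, taking $z=C\lambda$. This bounds by $C\sqrt V\varepsilon$ every coordinate of $\Lambda_A$ at each basis path, and every average
$$N^{-1}\sum_mp_r(m/n)p_{r'}(m/n)\{2\mu_{m-1,j}e_{m-1,l}+e_{m-1,j}e_{m-1,l}-1_{j=l}\}.$$
Since $(a+b)^2\ge2ab+b^2$, all polynomial paths then satisfy
$$|\Lambda_A(f)|_\infty\le C\sqrt V\varepsilon\|f\|_1,\qquad \|f\|_N^2\ge\|f\|_2^2-C\sqrt V\varepsilon\|f\|_1^2.\tag{4.13}$$
For $E^j=a^j-P^\varepsilon a^j$, Assumption 3 and Lemmas 4.1 and 4.2 give $\|E^j\|_N^2+|\Lambda_A(E^j)|_\infty\le C\delta'$. These bounds hold for all $i$ and $j$ with the stated probability.

Let $\tilde a^j$ solve (2.5), and put $f=P^\varepsilon a^j-\tilde a^j$. Let $\mathcal S$ be the support of the coefficients of $P^\varepsilon a^j$, so that $\#\mathcal S\le Cs\varepsilon^{-\alpha}$. Comparing the objective at $\tilde a^j$ and at $P^\varepsilon a^j$, and using (4.13), gives
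$$Z:=\|f\|_N^2+\tau\|f\|_1\le C\delta'+4\tau\|f_{\mathcal S}\|_1.$$
So either $Z\le2C\delta'$, or $Z\le8\tau(\#\mathcal S)^{1/2}\|f\|_2$. In the second case $\|f\|_1^2\le64\,\#\mathcal S\,\|f\|_2^2$. Then (4.13) gives $\|f\|_2^2\le2\|f\|_N^2\le2Z$, whence $Z\le C\tau^2\#\mathcal S\le C\delta'$.

In both cases $D=A-\tilde A$ has rows satisfying $\|D^j\|_N^2+|\Lambda_A(D^j)|_\infty\le C\delta'$. The $(j,l)$ entry of $\check A_i-\sum_mw_mA_m$ equals
$$\sum_mw_me_{mj}e_{m-1,l}+[\Lambda_A^-(D^j)]_l+[\Lambda_A^+(D^l)]_j+\sum_mw_m(D_mx_{m-1})_j(D_{m-1}x_{m-2})_l.$$
The first term is at most $C\varepsilon$ in size, as in Step 1 above, and the others are at most $C\delta'$. By (4.2), $|\check A_i-A_i|_\infty\le C\varepsilon$. After thresholding at twice this level, each entry has error at most $\min(|A_{i,jl}|,C\varepsilon)$. Summing along rows and columns proves the theorem. ∎

The lower bounds rest on the following fact.

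**Lemma 4.3.** *Let $d\ge n^5$. Under $P_\pi$, let the pairs $(Z_m,G_m)$ be independent and centred Gaussian, with standard normal marginals and $\mathbb EZ_mG_m^\top=C_{m,\pi}$. Let $Q$ be the law with all $C_{m,\pi}=0$. Suppose that $\pi$ consists of at most $n$ independent indices, each uniform on at least $\sqrt d/2$ values. Suppose also that every $C_{m,\pi}C_{m,\pi'}^\top$ is symmetric and positive semidefinite with trace at most $1/2$, and that*
$$\sum_m\operatorname{tr}(C_{m,\pi}C_{m,\pi'}^\top)\le\frac\lambda{20}\,\#\{a:\pi_a=\pi'_a\}.$$
*Then $\mathbb E_\pi P_\pi$ is within total variation distance $1/4$ of $Q$.*

**Proof of Lemma 4.3.** For covariance matrices $\Sigma,\Sigma'$ with eigenvalues in $(0,2)$, the likelihood ratios with respect to the standard normal law have inner product $\det\{I-(\Sigma-I)(\Sigma'-I)\}^{-1/2}$. Hence
$$\int\frac{dP_\pi\,dP_{\pi'}}{dQ}=\prod_m\det(I-C_{m,\pi}C_{m,\pi'}^\top)^{-1}\le\exp\Big(2\sum_m\operatorname{tr}C_{m,\pi}C_{m,\pi'}^\top\Big).$$
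Averaging over independent $\pi$ and $\pi'$ gives $1+\chi^2\le(1+2d^{-1/2}e^{\lambda/10})^n\le\exp(2d^{-0.18})$. Since $d$ is large, the claim follows. ∎

**Proof of Theorem 3.4.** Fix a smooth function $\phi\ge0$, supported in $[-1,1]$, with $\sum_{b\in\mathbb Z}\phi(t-b)^2=1$. Then $\phi(0)=1$. Let $c_1$ be a small constant. The matrices below are defined for all real $t$, and the processes are their causal solutions. Unused coordinates are white noise. Sums over $m$ now run over the whole sample, and we freely reveal extra variables to the estimator.

*Step 1: the terms $\varepsilon$ and $s\varepsilon^{2-\alpha}$.* Split the coordinates into responses and white-noise regressors. Let the only nonzero block of $A(t)$ be
$$\phi\big((t-i/n)/\varepsilon^{1/\beta}\big)\,\Theta,$$
mapping regressors to responses. Write $\phi_m$ for the scalar factor at $t=m/n$, so that $\sum_m\phi_m^2\le3\lambda\varepsilon^{-2}$. Suppose that $\Theta\in\mathcal G_\alpha(s)$, $|\Theta|_\infty\le c_1\varepsilon$ and $\rho(\Theta)\le1/2$. Then Assumptions 1–3 hold, and the Kullback–Leibler divergence from white noise is at most $\frac32\lambda\varepsilon^{-2}|\Theta|_F^2$.

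Let $k=\lfloor s\varepsilon^{-\alpha}\rfloor\le\varepsilon^{-2}$ and $H=\lfloor d/(2k)\rfloor\ge\sqrt d$. Consider the $(H!)^{k^2}$ patterns formed by $k\times k$ arrays of $H\times H$ permutation matrices. At most $(2\sqrt H)^{k^2H}$ of them share at least half their ones with a given pattern. So there are at least $H^{k^2H/4}$ patterns that pairwise share fewer than half.

By [11], every $k$-regular bipartite graph has a signing of spectral norm at most $2\sqrt k$. Fix one for each pattern, and multiply it by $c_1\varepsilon$ to obtain $\Theta$. Distinct choices differ by at least $c_1\varepsilon$ in the maximum norm, and by at least $cdk\varepsilon^2$ in squared Frobenius norm. The divergences are at most $\frac32c_1^2\lambda k^2H$. Fano's inequality gives the term $\varepsilon$ in (a) and the first claim in (b).

*Step 2: the spectral bound in (b).* Keep the model of Step 1, and take $k=\lfloor\min(s\varepsilon^{-\alpha},\varepsilon^{-1})\rfloor$ and $H=\lfloor\sqrt d\rfloor$. Use $k$ groups of $H$ responses and $k$ groups of $2H$ regressors. For each pair of groups, draw an independent uniform injection from responses to regressors. At the $k$ positions assigned to row $j$, put $c_1\varepsilon\varsigma_j$, where the $\varsigma_j$ are independent uniform signs. Rows and columns have at most $k$ nonzero entries, so $\Theta$ is admissible.

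Given the other rows, the positions in row $j$ are independent and uniform on sets of size $H+1$. Apply Lemma 4.3 to the standardized $j$th response and the lagged regressors. Each matching position contributes at most $3c_1^2\lambda$ to the sum of traces. The mixtures for the two values of $\varsigma_j$ are therefore within total variation $1/2$ of each other, and any guess of $\varsigma_j$ is wrong with probability at least $1/4$.

Consequently, with probability at least $1/8$, at least an eighth of all the guesses are wrong. Guess by the signs of the row sums of the relevant block of $\bar A$. The true row sums are $\pm c_1k\varepsilon$, so applying the error block to the vector of ones gives $\rho(\bar A-A_i)\ge ck\varepsilon$.

*Step 3: a confounded system.* We use either $k=1$, or $k=\lfloor s\zeta^{-\alpha}/3\rfloor$. The second choice is made only when $\kappa>1/2$, $\zeta\ge\varepsilon$ and $s\zeta^{1-\alpha}\le1$. In both cases $k^\kappa\delta\le1$. Put
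$$\eta=\varepsilon(kV)^{-\beta/(2\beta+1)},\qquad h=\eta^{1/\beta},\qquad J=\lfloor s\eta^{-\alpha}/3\rfloor\ge k.$$
Direct calculation gives
$$kV\eta^2nh=\lambda,\qquad \tfrac16k^\kappa\delta\le kVJ\eta^2\le\tfrac13k^\kappa\delta,\qquad J/h\le n/3.\tag{4.14}$$

A *line* consists of $3T$ coordinates obeying $W_{m,r}=\varrho_rW_{m-1,r-1}+e_{m,r}$, with $W_{m,0}=0$. Here $\varrho_r=\sqrt2$ for $r\le T$, and $\varrho_r=1$ otherwise. We take the largest $T$ with $C_32^T\le V$, for a large constant $C_3$.

Split the last $2T$ coordinates of a line into $T$ adjacent pairs, called *taps*. A tap $(U,U')$ satisfies
$$U_m'=\varrho\, U_{m-1}+e'_m,\qquad \varrho=1,\qquad v:=\operatorname{Var}U_m\in[cV,V].$$
The pairs $(U_{m-1},e'_m)$ are independent over $m$, because each uses only innovations with one value of time minus position.

Form $2J$ pools of $2H$ lines, indexed by $\{0,1\}\times\{1,\dots,J\}$, where $H=\lfloor d/(14JT)\rfloor$. Since $V^\kappa\le\varepsilon^{-2}$, we have $T\le C\log(1/\varepsilon)$, and so $H\ge\sqrt d$.

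A *unit* consists of two further blocks $Y,Y'\in\mathbb R^k$ and a uniform sign $\varsigma$. It is attached to one tap position, and $U_m,U_m'$ now denote the vectors of those taps over all lines. For each $b=0,\dots,\lceil1/h\rceil$ and $a\le J$, the unit selects a line $\pi_{b,a}$ from pool $(b\bmod2,a)$. By (4.14) there are at most $n$ selections.

Let $\gamma(t)$ be the sum over $(b,a)$ of $c_1\sqrt k\,\eta\,\phi(t/h-b)$ times the coordinate vector of $\pi_{b,a}$. Then $|\gamma(t)|^2\le g:=c_1^2kJ\eta^2$, with equality on $[0,1]$. Put $\gamma_m=\gamma(m/n)$ and $\iota=k^{-1/2}(1,\dots,1)^\top$, and define
$$Y_m=\iota\,\gamma_m^\top U_{m-1}+e^Y_m,\qquad Y'_{m+1}=\varsigma\,\iota\,(\gamma_m^\top U'_m-\theta\,\iota^\top Y_m)+e^{Y'}_{m+1},$$
$$\theta=\frac{\varrho vg}{1+vg}\asymp k^\kappa\delta.$$
The block of $A(t)$ from $Y$ to $Y'$ is the constant matrix $-\varsigma\theta\iota\iota^\top$.

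The *single system* has one unit, with independent uniform selections. The *full system* is used only when $s\varepsilon^{1-\alpha}\le1$. At each tap position it has $\lfloor J/k\rfloor$ teams of $H$ units, with independent signs. For each team and each $(b,a)$, the selections form an independent uniform injection into the pool. The full system uses at most $14JHT\le d$ coordinates and has at least $cd/k$ units.

*Step 4: the assumptions hold.* Every nonconstant entry is, up to sign and a time shift, a sum of disjoint bumps $c_1h^\beta\phi(t/h-b)$. The Hölder condition therefore holds for small $c_1$. At any time, a row has at most $2J$ such nonzero entries and a column has at most $J$. Also $k(\theta/k)^\alpha\le s/3$. This is immediate for $k=1$, and for the second choice it follows from $\theta/k\le c_1^2k^{\kappa-1}\delta\le\zeta$. Hence $A(t)\in\mathcal G_\alpha(s)$. All rows have norm at most $2$, so Assumption 1 holds.

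The block from lines to units has spectral norm at most $\sqrt g\le1$ in the single system. In the full system it has norm at most $2J\eta\le1$. The block from units to units has norm at most one and square zero. The lines have diagonal covariance. So in Lemma 3.1 we have $\bar v\le C2^T$ and $S\le CT2^{T/2}$. Since $T\varepsilon\le C$, Assumption 3 holds when $C_3$ is large.

*Step 5: the sign cannot be recovered.* Fix a unit and condition on the parameters of all the others. Its selections remain independent and uniform on sets of more than $H$ lines. Given the lines, the other units carry no information about its parameters, and neither do the components of $Y$ and $Y'$ orthogonal to $\iota$.

For $m=0,\dots,n$, the variables $\iota^\top Y_m$ and $\iota^\top Y'_{m+1}$ have covariance
$$\varsigma\{\varrho vg-\theta(1+vg)\}=0.$$
Their variances $\sigma_1^2,\sigma_2^2\ge1$ do not depend on $m$, $\varsigma$ or $\pi$. Let $Z_m$ be the standardized pair, and let $G_m=(U_{m-1}/\sqrt v,\,e'_m)$. The pairs $(Z_m,G_m)$ are independent over $m$. Given all the lines, the $Z_m$ are independent and the law of $Z_m$ depends only on $G_m$. Their cross-covariance is
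$$C_{m,\pi}=\begin{pmatrix}\sqrt v\,\gamma_m^\top/\sigma_1&0\\ \varsigma(\varrho-\theta)\sqrt v\,\gamma_m^\top/\sigma_2&\varsigma\,\gamma_m^\top/\sigma_2\end{pmatrix}.$$

If $\gamma'$ corresponds to $\pi'$, then $C_{m,\pi}C_{m,\pi'}^\top=(\gamma_m^\top\gamma_m')\,\Xi$. Here $0\le\gamma_m^\top\gamma'_m\le g$, and $\Xi$ is positive semidefinite with trace at most $3v$. By (4.14), $3vg\le c_1^2$, and each matching selection contributes at most
$$3v\cdot c_1^2k\eta^2\cdot3nh\le9c_1^2\lambda$$
to the sum of traces. Lemma 4.3 thus applies with the same $Q$ for both signs. Any guess of $\varsigma$ is wrong with probability at least $1/4$.

Guess $\varsigma$ by the sign of $-\iota^\top\bar A_{Y'Y}\,\iota$. A wrong guess forces an error of spectral norm at least $\theta$ in that block. The single system with $k=1$ now gives the term $\delta$ in (a).

In the full system, with probability at least $1/8$, at least an eighth of the guesses are wrong. On that event,
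$$\rho(\bar A-A_i)\ge ck^\kappa\delta,\qquad d^{-1}|\bar A-A_i|_F^2\ge ck^{2\kappa-1}\delta^2.$$
If $\zeta\le\varepsilon$, part (c) follows from (b). Otherwise, for $\kappa<1/2$ take $k=1$ and use $\delta^2=s\zeta^{2-\alpha}$. For $\kappa>1/2$ take the second choice of $k$, for which $k^\kappa\delta\asymp s\zeta^{1-\alpha}$ and $k^{2\kappa-1}\delta^2\asymp s\zeta^{2-\alpha}$. This proves (c).

*Step 6: contractive processes.* Steps 1 and 2 already have $\rho(A(t))\le1/2$. For the term $\delta$, use the single system with $k=1$ and $H=\lfloor\sqrt d\rfloor$. Replace each line by a cycle of $n+3$ coordinates with common gain $\varrho=(2\bar\rho^2-1)^{1/2}\ge8^{-1/2}$. This fits in dimension $d$, and
$$v=\frac1{2(1-\bar\rho^2)}\in[V/4,V/2].$$
The vectors $G_0,\dots,G_n$ are still independent, since they use distinct values of time minus position modulo $n+3$. Step 5 is therefore unchanged. Finally, for a vector with cycle part $w$ and unit part $y$,
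$$|A(t)(w,y)|^2\le(\varrho^2+2g)|w|^2+2\theta^2|y|^2\le\bar\rho^2(|w|^2+|y|^2),$$
because $\theta\le vg\le1/4$. ∎
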